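\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{\pi^*_{\min}}
\newcommand{\coef}[1]{\|#1\|_{\mathrm{coef}}}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of the Separation Bounds\\[2pt] for Finite Gaussian Mixtures}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Nguyen, Le, Rinaldo and Ho bounded the Hellinger distance between finite Gaussian location mixtures from below by Wasserstein distances between their mixing measures, with explicit powers of the minimum separation and the minimum weight. Their result covers three geometric regimes, each under exact specification and over-specification. We derive all of these bounds, in every dimension, from one short argument. Its basis is an inequality in which the minimum separation does not appear: if no cluster has more than $s$ true atoms, the Hellinger distance controls the integral of any smooth function through its $C^{2s}$ norm. The powers of the separation then come from rescaling a cutoff function. The argument needs no bound on cluster diameters, and it replaces the minimum weight by its square root, which is the best possible power.
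\end{abstract}

\section{Introduction}

A finite Gaussian location mixture describes a population made of several subpopulations that differ in their means. The observations $X_1,\dots,X_n\in\R^d$ are independent, with density
\[
p_{G_*}(x)=\int\gamma_\Sigma(x-\theta)\,dG_*(\theta),
\qquad G_*=\sum_{j=1}^{k_*}\pi_j^*\delta_{\theta_j^*},
\]
where $\gamma_\Sigma$ is the $N(0,\Sigma)$ density and $\Sigma$ is known. Let $\mathcal G_k(\Theta)$ be the set of probability measures on $\Theta\subset\R^d$ with at most $k$ atoms, and let $\widehat G_n$ be a maximum likelihood estimator (MLE) over this set. The fit is \emph{exact-specified} if $k=k_*$ and \emph{over-specified} if $k>k_*$.

\textbf{From densities to parameters.}
The density $p_{\widehat G_n}$ converges at a nearly parametric rate in the Hellinger distance $d_H(p,q)=(\frac12\int(\sqrt p-\sqrt q)^2)^{1/2}$. A rate for $\widehat G_n$ follows once $d_H(p_G,p_{G_*})$ is bounded below in terms of a Wasserstein distance $W_r(G,G_*)$. This route was developed by Chen \cite{chen}, Nguyen \cite{nguyen13}, and Ho and Nguyen \cite{honguyen}, with constants that depend on $G_*$ in an unspecified way. Heinrich and Kahn \cite{hk}, Wu and Yang \cite{wy}, and Doss et al.\ \cite{doss} found the rates that hold uniformly in $G_*$.

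\textbf{Separation and minimum weight.}
Nguyen, Le, Rinaldo and Ho \cite[Theorems 1--6]{source} made the constants explicit in
\[
\Delta=\min_{j\ne l}\|\theta_j^*-\theta_l^*\|
\qquad\text{and}\qquad \pmin=\min_j\pi_j^*.
\]
They consider one cluster of diameter at most $C_0\Delta$, several such clusters separated by a gap $D_0$, and arbitrary configurations. Table~\ref{tab} lists their nine inequalities. The proofs treat the regimes separately, using six families of test polynomials and dividing the fitted atoms into two or three zones.

Later work has sharpened these results. In a study of hidden Markov models, Pham et al.\ \cite{hmm} obtain the optimal $W_1$ exponent $2s-2$, where $s$ is the largest cluster size and $s=k_*$ for arbitrary configurations. Their comparison for mixtures (Lemma D.4) projects onto a line and interpolates a Lipschitz function there. Pham, Rinaldo and Ho \cite{sparse} prove separation-dependent bounds under over-specification. Their univariate comparison for $W_2^2$ (Lemma D.2) uses the monotone coupling.

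\textbf{Goal and contributions.}
Our goal is a simple proof of all nine inequalities. Three observations make this possible.
\begin{itemize}
\item \emph{One inequality serves all regimes.} We show that $|\int\phi\,d(G-G_*)|\lesssim\|\phi\|_{C^{2s}}\,d_H(p_G,p_{G_*})$ for every smooth $\phi$, with a constant free of $\Delta$.
\item \emph{The exponents come from scaling.} Ordinary cutoff functions can then replace the tailored polynomials. We need no zones of fitted atoms, no Lagrange coefficients, and no reduction to one dimension.
\item \emph{The exact-specified bounds follow from the over-specified argument} in a few lines.
\end{itemize}

Several ingredients are borrowed, and we reprove them. Lemma~\ref{lem:poly} is a version of \cite[Lemma 2]{source}. The polynomial $\prod_j\|\theta-\theta_j^*\|^2$, the transport to the nearest true atom, and the use of an empty Voronoi cell also come from \cite{source}, which builds on \cite{manole}. Lemma~\ref{lem:interp} is a weak form of Kergin interpolation \cite{kergin,mm}. Interpolating test functions to compare atomic measures is the method of \cite{wy}; see also \cite[Appendix C]{doss} and \cite[Appendix C.3]{hundrieser}. For one cluster on the line, the argument for our Lemma~\ref{lem:key}(a) appears in the scalar moment comparison of Bui \cite{bui}. Our estimate of a transport cost by cuts is related to the tree estimates of \cite{hk}. What we add is the localization to clusters by a single division, and the deduction of every bound from the resulting inequality.

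\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{The factor multiplying each loss in the lower bound for $d_H(p_G,p_{G_*})$, up to constants. In the single-cluster and unstructured regimes, $s=k_*$.}
\label{tab}
\begin{tabular}{lcccc}
\toprule
&\multicolumn{3}{c}{Nguyen et al.\ \cite{source}}&This paper\\
\cmidrule(lr){2-4}
&Single-cluster&Multi-cluster&Unstructured&All regimes\\
\midrule
Exact, local ($W_1$)&$\Delta^{2k_*-1}$&$\Delta^{2s-1}$&$\Delta^{4k_*-3}$&$\Delta^{2s-1}$\\
Exact, global ($W_1$)&$\pmin\Delta^{2k_*-1}$&$\pmin\Delta^{2s-1}$&$\pmin\Delta^{4k_*-3}$&$\sqrt{\pmin}\,\Delta^{2s-1}$\\
Over-specified ($W_2^2$)&$\Delta^{2k_*-2}$&$\Delta^{2s-2}$&$\Delta^{4k_*-3}$&$\Delta^{2s-2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\textbf{Assumptions.} Throughout, $k\ge k_*\ge2$ and the following conditions hold.

\emph{(A.1) The compact set $\Theta$ lies in the closed ball of radius $R$ about the origin. The true atoms are distinct points of $\Theta$ with positive weights.}

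\emph{(A.2) The eigenvalues of $\Sigma$ lie in $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$.}

\emph{(A.3) The set $A=\{\theta_1^*,\dots,\theta_{k_*}^*\}$ is partitioned into clusters $\mathcal C_1,\dots,\mathcal C_{k_0}$ of size at most $s\le k_*$. Atoms in different clusters are at distance at least $D_0>0$.}

Every configuration satisfies (A.3) with $k_0=1$, $s=k_*$ and $D_0=1$. This choice covers both the single-cluster and the unstructured regime.

\textbf{Notation.}
Put $\bar d=\min\{d,k+k_*\}$. We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that depends only on $R$, $k_*$, $\lambda_{\max}$, $D_0$ and $\bar d$. Given $G\in\mathcal G_k(\Theta)$, set
\[
\nu=G-G_*,\qquad h=d_H(p_G,p_{G_*}),\qquad \varepsilon=\Delta^{-(2s-2)}h.
\]
Let $T(\theta)$ be the true atom nearest to $\theta$, with ties resolved by the smallest index. The Voronoi cell of $\theta_j^*$ is $\mathcal V_j=T^{-1}(\theta_j^*)$. The triangle inequality gives
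\begin{equation}\label{eq:nearest}
\|\theta-a\|\ge\tfrac12\|T(\theta)-a\|\qquad\text{for all $\theta$ and all }a\in A.
\end{equation}

A rotation preserves $h$, the Wasserstein distances and the eigenvalues of $\Sigma$. We may therefore assume that the atoms of $G$ and $G_*$ lie in the span of the first $\bar d$ coordinates. All test functions are defined on this copy of $\R^{\bar d}$, and $B$ is its closed ball of radius $R$. For a smooth function $\phi$, let $\|\phi\|_{C^N}=\max_{|\alpha|\le N}\sup_B|\partial^\alpha\phi|$. For a polynomial $P$, let $\coef P$ be the sum of the absolute values of its coefficients.

The following standard density rate is used only to pass from the Hellinger bounds to the MLE. It is proved in Appendix~\ref{app:density}.

\begin{proposition}\label{prop:density}
There is a constant $M$, depending only on $R$, $k$ and $\lambda_{\min}$, such that for every $n\ge2$, with probability at least $1-4/n$,
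\[
d_H(p_{\widehat G_n},p_{G_*})\le r_n:=M\sqrt{d\log(n)/n}.
\]
\end{proposition}

The Hellinger bounds rest on three lemmas, proved in Appendix~\ref{app:prelim}. The first two serve only to establish the third.

\begin{lemma}\label{lem:poly}
If $P$ is a polynomial of degree at most $2k_*$, then $|\int P\,d\nu|\lesssim\coef P\,h$.
\end{lemma}

\begin{lemma}\label{lem:interp}
Let $0\le N\le2k_*$, let $z_1,\dots,z_N\in B$ (repetitions allowed), and let $\phi$ be smooth. There is a polynomial $P$ of degree less than $N$ such that $\coef P\lesssim\|\phi\|_{C^N}$ and
\[
|\phi(\theta)-P(\theta)|\lesssim\|\phi\|_{C^N}\prod_{i=1}^N\|\theta-z_i\|\qquad\text{for all }\theta\in B.
\]
\end{lemma}

\begin{lemma}\label{lem:key}
For every $G\in\mathcal G_k(\Theta)$ and every smooth $\phi$,
\[
\text{(a)}\quad\Big|\int\phi\,d\nu\Big|\lesssim\|\phi\|_{C^{2s}}\,h,
\qquad\qquad
\text{(b)}\quad\int\|\theta-T(\theta)\|^2\,dG(\theta)\lesssim\varepsilon.
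\]
\end{lemma}

\section{Exact-specified Setting}

Here $k=k_*$. Since $\bar d\le2k_*$, the constants do not depend on the dimension.

\begin{theorem}\label{thm:exact}
There is $c>0$, depending only on $R$, $k_*$, $\lambda_{\max}$ and $D_0$, such that the following hold for $G\in\mathcal G_{k_*}(\Theta)$.

\noindent(a) (Local bound) If no Voronoi cell contains more than one atom of $G$, then
\[
d_H(p_G,p_{G_*})\ge c\,\Delta^{2s-1}\,W_1(G,G_*).
\]
(b) (Global bound) For every $G$,
\[
d_H(p_G,p_{G_*})\ge c\sqrt{\pmin}\,\Delta^{2s-1}\,W_1(G,G_*).
\]
\end{theorem}

\begin{corollary}\label{cor:exact}
With probability at least $1-4/n$,
\[
W_1(\widehat G_n,G_*)\lesssim(\pmin)^{-1/2}\Delta^{-(2s-1)}r_n.
\]
The factor $(\pmin)^{-1/2}$ can be dropped once $r_n\le c'\pmin\Delta^{2s}$, where $c'>0$ depends on the same quantities as $c$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:exact}.

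\begin{remark}\label{rem:exact}
(1) Taking $k_0=1$ gives Theorem 1 of \cite{source}, and taking $s$ to be the largest cluster size gives its Theorem 2. Its Theorem 3 also follows from $k_0=1$, because $\Delta\le2R$ and $4k_*-3\ge2k_*-1$. For the global bounds, note that $\sqrt{\pmin}\ge\pmin$.

(2) The local bounds in \cite{source} are stated for fitted atoms within $\Delta/4$ of their nearest true atoms. Their proofs take each cell to contain exactly one fitted atom, and the statements must be read in this sense. To see why, let $d=1$, $\Sigma=1$, $0<t\le1/4$, and
\[
G_*=(1-t^2)\delta_0+t^2\delta_1,\qquad G=\tfrac12(\delta_{-t}+\delta_t).
\]
Both fitted atoms are within $\Delta/4$ of $0$, and $W_1(G,G_*)\ge t$. The $\chi^2$ divergences of $p_{G_*}$ and $p_G$ from $N(0,1)$ are $(e-1)t^4$ and $\cosh(t^2)-1$, so $h=O(t^2)$. Hence $h/W_1=O(t)=O(\sqrt{\pmin})$ as $t\to0$. Proximity alone therefore gives no weight-free bound, and the power $1/2$ in part (b) cannot be lowered. Part (a) keeps the condition on the cells and does not require proximity.
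\end{remark}

\section{Over-specified Setting}

We now allow any $k\ge k_*$. The next theorem is proved in Appendix~\ref{app:over}.

\begin{theorem}\label{thm:over}
There is $c>0$, depending only on $R$, $k_*$, $\lambda_{\max}$, $D_0$ and $\bar d$, such that every $G\in\mathcal G_k(\Theta)$ satisfies
\[
d_H(p_G,p_{G_*})\ge c\,\Delta^{2s-2}\,W_2^2(G,G_*).
\]
Consequently, $W_2(\widehat G_n,G_*)\le(r_n/c)^{1/2}\Delta^{-(s-1)}$ with probability at least $1-4/n$.
\end{theorem}

\begin{remark}
The choices in Remark~\ref{rem:exact}(1) give Theorems 4--6 of \cite{source}. The quantity $\bar d$ also enters the constants there, through \cite[Lemma 2]{source}. Since $\bar d\le d$, for a given matrix $\Sigma$ our constant $c$ can be chosen independently of $k$. Since $\bar d\le k+k_*$, for a given $k$ it can be chosen independently of $d$.
\end{remark}

\section{Proof Sketch}

Interpolate a smooth function with each true atom used twice as a node. The error is bounded by a multiple of $Q(\theta)=\prod_{a\in A}\|\theta-a\|^2$. Because $Q$ vanishes on $A$, its integral against $G$ is a moment difference and is therefore $O(h)$. Working one cluster at a time costs only $2s$ derivatives. This is Lemma~\ref{lem:key}(a).

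Next, move each fitted atom to its nearest true atom. Lemma~\ref{lem:key}(b) bounds the quadratic cost by $O(\varepsilon)$. It remains to move the excess mass of a set $S\subset A$ across the gap $\ell$ between $S$ and $A\setminus S$. A cutoff of height $\ell^2$ around $S$ measures that cost. Its $C^{2s}$ norm is $O(\ell^{2-2s})$, and $\ell\ge\Delta$, so the cost is again $O(\varepsilon)$. Passing from $W_2^2$ to $W_1$ loses one more power of $\Delta$.

\section{Discussion}

The Gaussian kernel enters the Hellinger bounds only in Lemma~\ref{lem:poly}, and only through its moments of order at most $4k_*$. The same inequalities thus hold for every location family whose noise $Z$ has $\sup_{\|u\|=1}\E|\langle u,Z\rangle|^{4k_*}<\infty$, with this quantity in place of $\lambda_{\max}$. An extension of this kind was suggested in \cite[Section 6.1]{source}.

The exponent $2s-1$ in Theorem~\ref{thm:exact} matches or improves the exponents of \cite{source}, but it is not optimal. We do not reprove the refinement to $2s-2$ obtained in \cite{hmm}.

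\appendix

\section{Proofs}

\subsection{Preliminary Results}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
Let $Z$ consist of the first $\bar d$ coordinates of an $N(0,\Sigma)$ vector. On polynomials of degree at most $2k_*$, define $Kg(\theta)=\E g(\theta+Z)$. The moments of $Z$ of order at most $4k_*$ are bounded in terms of $\lambda_{\max}$ and $k_*$, so $\coef{Kg}\lesssim\coef g$. The operator $I-K$ lowers degrees and annihilates constants. Hence $g=\sum_{i=0}^{2k_*}(I-K)^iP$ satisfies $Kg=P$ and $\coef g\lesssim\coef P$. Regard $g$ as a function on $\R^d$. By the Cauchy--Schwarz inequality and the same moment bounds,
\[
\Big|\int P\,d\nu\Big|=\Big|\int g\,(p_G-p_{G_*})\Big|
\le2h\Big(\int g^2\,(p_G+p_{G_*})\Big)^{1/2}\lesssim\coef P\,h.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
We use induction on $N$, taking $P=0$ when $N=0$. For $N\ge1$, write
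\[
\phi(\theta)=\phi(z_N)+\sum_{u=1}^{\bar d}(\theta-z_N)_u\,\phi_u(\theta),
\qquad
\phi_u(\theta)=\int_0^1(\partial_u\phi)\big(z_N+t(\theta-z_N)\big)\,dt.
\]
As $B$ is convex, $\|\phi_u\|_{C^{N-1}}\le\|\phi\|_{C^N}$. Let $P_u$ be the polynomial given by the induction hypothesis for $\phi_u$ and $z_1,\dots,z_{N-1}$. Set $P=\phi(z_N)+\sum_u(\theta-z_N)_uP_u$. Then $\phi-P=\sum_u(\theta-z_N)_u(\phi_u-P_u)$, and both bounds follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Consider the polynomials
\[
Q(\theta)=\prod_{a\in A}\|\theta-a\|^2,\qquad
Q_m(\theta)=\prod_{a\in A\setminus\mathcal C_m}\|\theta-a\|^2\quad(1\le m\le k_0),
\]
where an empty product equals $1$. Their coefficient norms are $\lesssim1$. Since $Q$ vanishes on $A$, Lemma~\ref{lem:poly} gives
\begin{equation}\label{eq:Q}
\int Q\,d(G+G_*)=\int Q\,d\nu\lesssim h.
\end{equation}
If $T(\theta)\in\mathcal C_m$, then \eqref{eq:nearest} and $\Delta\le2R$ give
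\begin{align}
Q_m(\theta)&\ge(D_0/2)^{2(k_*-|\mathcal C_m|)}\gtrsim1,\label{eq:Qm}\\
Q(\theta)&\ge\|\theta-T(\theta)\|^2(\Delta/2)^{2|\mathcal C_m|-2}\,Q_m(\theta)
\gtrsim\Delta^{2s-2}\|\theta-T(\theta)\|^2.\nonumber
\end{align}
The second line and \eqref{eq:Q} prove (b).

By \eqref{eq:Qm}, $\sum_mQ_m\gtrsim1$ everywhere. Thus $\psi=\phi/\sum_mQ_m$ is smooth, and $\|\psi\|_{C^{2s}}\lesssim\|\phi\|_{C^{2s}}$ by the quotient rule. For each $m$, apply Lemma~\ref{lem:interp} to $\psi$ with every point of $\mathcal C_m$ listed twice, and call the resulting polynomial $P_m$. Then $P=\sum_mQ_mP_m$ has degree less than $2k_*$, and $\coef P\lesssim\|\phi\|_{C^{2s}}$. On $B$,
\[
|\phi-P|\le\sum_mQ_m\,|\psi-P_m|\lesssim\|\phi\|_{C^{2s}}\,Q.
\]
Part (a) follows by applying Lemma~\ref{lem:poly} to $P$ and \eqref{eq:Q} to $\phi-P$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:over}}\label{app:over}

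Let $\widetilde G$ be the image of $G$ under $T$. Define the mass and mean discrepancies
\[
\sigma=\widetilde G-G_*,\qquad b_j=\int_{\mathcal V_j}(\theta-\theta_j^*)\,dG(\theta).
\]

\emph{Step 1 - Testing at scale $\ell$.}
Let $\ell\in[\Delta,2R]$, and let $\phi$ be a smooth function with
\begin{equation}\label{eq:scale}
|\partial^\alpha\phi|\lesssim\ell^{2-|\alpha|}\qquad\text{for }|\alpha|\le2s.
\end{equation}
Then $\|\phi\|_{C^{2s}}\lesssim\Delta^{2-2s}$, so $|\int\phi\,d\nu|\lesssim\varepsilon$ by Lemma~\ref{lem:key}(a). Also $\|\phi\|_{C^2}\lesssim1$, so $\phi(\theta)$ differs from its first-order Taylor expansion at $T(\theta)$ by $\lesssim\|\theta-T(\theta)\|^2$. Integrating against $G$ and using Lemma~\ref{lem:key}(b), we obtain
\begin{equation}\label{eq:test}
\Big|\int\phi\,d\sigma+\sum_{j=1}^{k_*}\langle\nabla\phi(\theta_j^*),b_j\rangle\Big|\lesssim\varepsilon.
\end{equation}

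\emph{Step 2 - Bounding the discrepancies.}
For a nonempty proper subset $S$ of $A$, let $\ell_S\in[\Delta,2R]$ be the distance from $S$ to $A\setminus S$. Convolve the indicator of the $(\ell_S/2)$-neighborhood of $S$ with a fixed mollifier rescaled to radius $\ell_S/4$. The resulting function $\chi_S$ equals $1$ near $S$, vanishes outside the $(3\ell_S/4)$-neighborhood of $S$, and satisfies $|\partial^\alpha\chi_S|\lesssim\ell_S^{-|\alpha|}$ for $|\alpha|\le2s$.

Hence \eqref{eq:scale} holds with $\ell=\ell_S$ for $\phi=\ell_S^2\chi_S$. When $S=\{\theta_j^*\}$, it also holds for $\phi(\theta)=\ell_S\,\chi_S(\theta)\langle u,\theta-\theta_j^*\rangle$, where $u$ is any unit vector. For these two choices, the left side of \eqref{eq:test} equals $\ell_S^2|\sigma(S)|$ and $\ell_S|\langle u,b_j\rangle|$, respectively. Therefore
\begin{equation}\label{eq:disc}
\ell_S^2\,|\sigma(S)|\lesssim\varepsilon\quad\text{for all }S,
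\qquad\qquad
\Delta\|b_j\|\lesssim\varepsilon\quad\text{for all }j.
\end{equation}

\emph{Step 3 - Transport between the true atoms.}
For $a,a'\in A$, let $\rho(a,a')$ be the minimum of $\sum_i\|x_i-x_{i-1}\|^2$ over all paths in $A$ from $a$ to $a'$. This is a metric. A minimizing path has fewer than $k_*$ steps, so the Cauchy--Schwarz inequality gives
\[
\rho(a,a')\le\|a-a'\|^2\le k_*\,\rho(a,a').
\]
On a finite metric space, the optimal transport cost between two probability measures is the largest difference of their integrals over $1$-Lipschitz functions (Kantorovich--Rubinstein duality \cite[Theorem 1.14]{villani}). Hence there is $f:A\to\R$ with
\[
|f(a)-f(a')|\le\|a-a'\|^2,\qquad W_2^2(\widetilde G,G_*)\le k_*\int f\,d\sigma.
\]
List $A$ as $a_1,\dots,a_{k_*}$ so that $f(a_1)\ge\dots\ge f(a_{k_*})$, and put $S_j=\{a_1,\dots,a_j\}$ for $j<k_*$. Choose $a\in S_j$ and $a'\in A\setminus S_j$ at distance $\ell_{S_j}$. Then $0\le f(a_j)-f(a_{j+1})\le f(a)-f(a')\le\ell_{S_j}^2$. Since $\sigma(A)=0$, summation by parts and \eqref{eq:disc} give
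\begin{equation}\label{eq:tilde}
W_2^2(\widetilde G,G_*)\le k_*\sum_{j<k_*}\big(f(a_j)-f(a_{j+1})\big)\,\sigma(S_j)\lesssim\varepsilon.
\end{equation}

\emph{Step 4 - Conclusion.}
Lemma~\ref{lem:key}(b) gives $W_2^2(G,\widetilde G)\lesssim\varepsilon$. By \eqref{eq:tilde} and the triangle inequality, $W_2^2(G,G_*)\lesssim\varepsilon$, as claimed. The rate for the MLE follows from Proposition~\ref{prop:density}.\qed

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}}\label{app:exact}

\emph{Local bound.}
If each cell contains at most one atom of $G$, then $W_1(G,\widetilde G)\le\sum_j\|b_j\|$. Also $W_1(\widetilde G,G_*)\le W_2^2(\widetilde G,G_*)/\Delta$, because $\|a-a'\|\le\|a-a'\|^2/\Delta$ on $A$. By \eqref{eq:disc} and \eqref{eq:tilde}, $W_1(G,G_*)\lesssim\varepsilon/\Delta$.

\emph{Global bound.}
By the local bound, we may assume that some cell contains at least two atoms of $G$. As $G$ has at most $k_*$ atoms, some cell $\mathcal V_j$ then contains none. By \eqref{eq:nearest}, every atom of $G$ is at distance at least $\Delta/2$ from $\theta_j^*$, so
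\begin{equation}\label{eq:empty}
W_2^2(G,G_*)\ge\pmin\Delta^2/4.
\end{equation}
Combining this with Theorem~\ref{thm:over} gives
\[
W_1(G,G_*)\le W_2(G,G_*)\le\frac{2\,W_2^2(G,G_*)}{\sqrt{\pmin}\,\Delta}\lesssim\frac{\varepsilon}{\sqrt{\pmin}\,\Delta}.
\]

\emph{Rates.}
On the event of Proposition~\ref{prop:density}, the global bound gives the first claim of the corollary. If $r_n\le c'\pmin\Delta^{2s}$ with $c'$ small enough, then Theorem~\ref{thm:over} rules out \eqref{eq:empty} for $G=\widehat G_n$. No cell is then empty, so the local bound applies.\qed

\section{Density Estimation Rate}\label{app:density}

For a class $\mathcal F$ of densities, let $H(u)$ be the logarithm of the least number of brackets $[L,U]$, with $0\le L\le U$ and $\|\sqrt U-\sqrt L\|_2\le u$, needed to cover $\mathcal F$. Wong and Shen \cite[Theorem 1]{ws} provide universal constants $c_1,\dots,c_4>0$ with the following property. If $t>0$ satisfies
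\begin{equation}\label{eq:ws}
\int_{t^2/2^8}^{\sqrt2\,t}H^{1/2}(u/c_3)\,du\le c_4\sqrt n\,t^2,
\end{equation}
then, for an i.i.d.\ sample from $p_0$, the supremum of $\prod_ip(X_i)/p_0(X_i)$ over $p\in\mathcal F$ with $\|\sqrt p-\sqrt{p_0}\|_2\ge t$ is less than $e^{-c_1nt^2}$, outside an event of outer probability at most $4e^{-c_2nt^2}$.

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $\mathcal F=\{p_G:G\in\mathcal G_k(\Theta)\}$. After a linear change of variables, $\Sigma=I$ and the atoms lie in the ball of radius $R'=R/\sqrt{\lambda_{\min}}$. Write $\gamma=\gamma_I$ and fix $0<\eta\le1/d$.

Given $G=\sum_{i\le k}\pi_i\delta_{\theta_i}$, round each $\pi_i$ down to a multiple $\pi_i'$ of $\eta$. Replace each $\theta_i$ by the nearest point $\theta_i'$ of a fixed $\eta$-net of size at most $(1+2R'/\eta)^d$. With $w(y)=1+\|y\|_1$, we have
$|\log\gamma(x-\theta_i)-\log\gamma(x-\theta_i')|\le\eta\,w(x-\theta_i')$. Thus $p_G$ lies between
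\[
L(x)=\sum_i\pi_i'\,(\gamma e^{-\eta w})(x-\theta_i')
\qquad\text{and}\qquad
U(x)=\sum_i(\pi_i'+\eta)\,(\gamma e^{\eta w})(x-\theta_i').
\]
For $Z\sim N(0,I)$, Jensen's inequality gives $\E e^{2w(Z)/d}\le e^2\,\E e^{2|Z_1|}$. Since $w\le d\,e^{w/d}$, there is an absolute constant $C\ge1$ with
\[
\|\sqrt U-\sqrt L\|_2^2\le\int(U-L)\le\eta\,\E\big[(2w(Z)+k)\,e^{w(Z)/d}\big]\le C(d+k)\eta.
\]
There are at most $(1+1/\eta)^k(1+2R'/\eta)^{kd}$ such brackets. Taking $\eta=u^2/(C(d+k))$ yields $H(u)\le C'd\log(2d/u)$ for $0<u\le1$, where $C'$ depends only on $k$ and $R'$.

Now take $t=r_n$ with $M\ge2$. We may assume $t<1$, because $d_H\le1$. Then $d\le n$ and $t^2\ge1/n$. As $H$ is nonincreasing, the integral in \eqref{eq:ws} is at most $C''t\sqrt{d\log n}=C''\sqrt n\,t^2/M$, where $C''$ depends only on $k$ and $R'$. Choose $M$ so large that $C''/M\le c_4$ and $c_2M^2\ge1$. The likelihood ratio of $p_{\widehat G_n}$ to $p_{G_*}$ is at least $1$. Hence $d_H(p_{\widehat G_n},p_{G_*})\le t$ outside an event of probability at most $4e^{-c_2M^2d\log n}\le4/n$.
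\end{proof}

\end{document}
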